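\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]

\def\Pr{{\sf P}}
\def\E{{\sf E}}
\def\eps{\varepsilon}
\def\R{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\Var{\mathrm{Var}}
\def\Lip{\mathrm{Lip}}

\begin{document}

\title{\Large\bf An Output-Sensitive Algorithm for Gaussian Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K\subseteq\R^n$ be a convex set containing the unit ball. We estimate its standard Gaussian measure $\gamma(K)$ to relative error $\eps$ with $O(nL^2/\eps^2)$ membership queries, given any number $L\ge\ln(2/\eps)$ with $L\ge\min\{n,\ln(1/\gamma(K))\}$. The bound hides no logarithms. In the worst case it is $O(n^3/\eps^2)$ for $\eps\ge2^{-n}$, which removes all logarithmic factors from the cubic bound of Cousins and Vempala and its successors. For fixed $\eps$ it is subcubic whenever $\gamma(K)\ge e^{-o(n)}$, and nearly linear when $\gamma(K)$ is inverse polynomial. If $L$ is not supplied, it can be found with polylogarithmic overhead. The same bounds hold when a known unit ball in $K$ is centered within distance $O(\sqrt n)$ of the origin, so $K$ need not contain the mean. The algorithm anneals one auxiliary coordinate and works throughout with the stationary distribution of a Gaussian speedy walk.
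\end{abstract}

\section{Introduction}

Dyer, Frieze and Kannan \cite{DFK91} showed that polynomially many membership queries suffice to approximate the volume of a convex body. The exponent fell to five with the work of Kannan, Lov\'asz and Simonovits \cite{KLS97}, and to four with the annealing algorithm of Lov\'asz and Vempala \cite{LV06}. The first cubic bound was for a related quantity, the probability $\gamma(K)$ that a standard Gaussian vector lies in $K$. For convex $K$ containing the unit ball $B_n$, Cousins and Vempala \cite{CV14} estimate $\gamma(K)$ to relative error $\eps$, with failure probability $p$, using
\begin{equation}\label{eq:old}
O\big(n^3\log(n)\log^3(n/\eps)\log(1/p)/\eps^2\big)
\end{equation}
queries.

Cubic bounds have since been proved for many more problems. Gaussian cooling \cite{CV18} handles both Gaussian volume and the volume of well-rounded bodies, and Kook and Vempala \cite{KV25} extended it to well-rounded logconcave functions. Liu, Peng, Stepin and Tang \cite{LPST26} recently gave a nearly cubic rounding algorithm, and hence a nearly cubic volume algorithm for arbitrary convex bodies. For sampling, there are stronger output guarantees \cite{KZ25}, and a first sample from a near-isotropic logconcave density now costs about $n^{2.5}$ queries \cite{KV26}.

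To our knowledge, the best bound for Gaussian volume is nevertheless still $n^3/\eps^2$ times a power of a logarithm. The known algorithms take about $n/\eps^2$ samples and pay about $n^2$ queries for each. The recent proof of the KLS conjecture (see \cite{BKL26}) affects neither count, because a Gaussian restricted to a convex set was already known to have dimension-free isoperimetry.

Both counts are calibrated to sets of exponentially small measure. Many probabilities of interest are far larger than $e^{-n}$, yet too small for direct simulation, which costs $1/(\eps^2\gamma(K))$ queries. In practice these are computed by splitting methods \cite{AB01,GKH20}, whose cost depends on the mixing of an underlying Markov chain. We show that, with $L\approx\ln(1/\gamma(K))$, it is enough to take $O(L/\eps^2)$ samples at $O(nL)$ queries each, and that $\ln(1/\gamma(K))$ may be replaced by $n$ if it is larger.

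\begin{problem}[Gaussian volume]\label{prob}
We are given a membership oracle for a convex set $K\subseteq\R^n$, a point $x_0$ and a radius $r\in(0,1]$ with $x_0+rB_n\subseteq K$, and $\eps,p\in(0,1/2]$. Compute $V$ such that $|V-\gamma(K)|\le\eps\gamma(K)$ with probability at least $1-p$.
\end{problem}

Throughout, $N=n+|x_0|^2$. The setting of \cite{CV14} is $x_0=0$, $r=1$, $N=n$. We call a number $L$ \emph{admissible} if
\[
L\ge\ln(2/\eps)\qquad\text{and}\qquad L\ge\min\{N,\ \ln(1/\gamma(K))\}.
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Given an admissible $L$, Problem \ref{prob} can be solved with
\[
O\left(\frac{NL^2}{r^2\eps^2}\,\log\frac1p\right)
\]
membership queries and $O(n)$ arithmetic operations per query. The implied constants are absolute.
\end{theorem}

The choice $L=N+\ln(2/\eps)$ is admissible for every $K$. It improves (\ref{eq:old}) on every input.

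\begin{corollary}\label{cor:worst}
For every convex $K\supseteq B_n$, Problem \ref{prob} can be solved with $O\big((n^3+n\log^2(1/\eps))\log(1/p)/\eps^2\big)$ queries. For $\eps\ge2^{-n}$ this is $O(n^3\log(1/p)/\eps^2)$.
\end{corollary}

For larger sets the gain is polynomial. Fix $\eps$ and $p$, and let $K\supseteq B_n$. The promise $\gamma(K)\ge e^{-n^\alpha}$, with $0<\alpha<1$, gives $O(n^{1+2\alpha})$ queries, and the promise $\gamma(K)\ge n^{-100}$ gives $O(n\log^2n)$. The same holds for $r=1$ and $|x_0|=O(\sqrt n)$, which includes tail events that exclude the mean. The promise can be dropped at a small cost.

\begin{theorem}\label{thm:unknown}
Let $L=\ln(2/\eps)+\min\{N,\ln(1/\gamma(K))\}$ and $J=\ln(3N/r)$. There is an algorithm that is not told $L$ and that, with probability at least $1-p$, returns an estimate of relative error at most $\eps$ after
\[
O\left(\frac{NL^2}{r^2}\Big(\frac{1}{\eps^2}\log\frac1p+J\log\frac Jp\Big)\right)
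\]
queries.
\end{theorem}

The cost per sample comes from the walk defined in Section \ref{sec:walk}. In its simplest form the bound is as follows.

\begin{theorem}\label{thm:mixing}
Let $K\supseteq B_n$ be convex with $\gamma(K)\ge e^{-L}$, $L\ge1$. The Gaussian speedy walk in $K$ with step $\sigma=1/(300\sqrt{nL})$ has spectral gap $\Omega(1/(nL))$. At stationarity, a step uses at most $1.02$ queries in expectation.
\end{theorem}

\section{Overview of results and techniques}

\subsection{Outline of the walk and its analysis}\label{sec:walk}

Let $C\subseteq\R^d$ be convex with $\gamma(C)>0$, and let $\pi$ be $\gamma$ conditioned on $C$. Fix a step $\sigma\in(0,1/2]$ and put $\rho=\sqrt{1-\sigma^2}$. A \emph{trial} at $z$ draws $y=\rho z+\sigma G$, with $G$ standard Gaussian, and queries $y$. It \emph{hits} if $y\in C$. One step of the \emph{Gaussian speedy walk} repeats trials at the current point until one hits, and then moves to that proposal. Write
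\[
\ell(z)=\Pr(\text{a trial at $z$ hits}),\qquad \lambda=\int\ell\,d\pi,\qquad d\mu=\frac{\ell}{\lambda}\,d\pi .
\]
This is the speedy walk of \cite{KLS97} with the Crank--Nicolson proposal \cite{CRSW13} in place of a ball step. The proposal preserves $\gamma$, so no Metropolis filter is needed.

The stationary distribution is $\mu$, and the spectral gap is at least $1-\rho$ for every convex $C$. The geometry of $C$ only affects the number of missed trials, which is governed by the ratio of Gaussian surface area to Gaussian measure. We bound this ratio by the growth rate of the measure under dilation. If $C\supseteq B_d$, that rate is $d-\E_\pi|X|^2$. Conditioning on an event of probability $e^{-L}$ lowers $\E|X|^2$ by only $O(\sqrt{dL})$, so we can take $\sigma\approx1/\sqrt{dL}$.

\subsection{Outline of the volume algorithm and its analysis}

Changing the variance of all $n$ coordinates, as in \cite{CV14,CV18}, takes about $\sqrt n$ phases per doubling, even when $K=\R^n$. We leave these coordinates alone. We add one coordinate $v$, require $x$ to lie in the dilate of $K$ by $1+v$, and give $v$ the distribution $\mathcal N(\tau,\tau^2)$. Halving $\tau$ then takes $O(\sqrt L)$ phases. Lifting to a cone goes back to \cite{LV06}, and a related lift is used in \cite{KV25}. Schedules whose length is roughly the square root of the logarithm of a partition function appear in the discrete setting in \cite{SVV09}.

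Three choices eliminate the logarithms.
\begin{enumerate}
\item The step grows with $\tau$. The cost of halving $\tau$ then decays geometrically on both sides of $\tau=1/\sqrt N$.
\item We do not convert samples from $\mu$ into samples from $\pi$ along the way. We telescope the normalizing constants of the measures $\mu$ themselves. Their densities involve the unknown function $\ell$, but bridge sampling \cite{Ben76,MW96} only needs unbiased estimates of $\ell$, and a single trial provides one. The factor $\ell$ is removed once, in the last phase, by counting only points well inside the cone. This adapts the shrinking argument of \cite{KLS97,CV18}.
\item One sequence of points supplies the starts of all phases, and the estimates come from separate runs that branch off it. Given this sequence, the errors are independent and nearly unbiased.
\end{enumerate}

\subsection{Preliminaries}

We write $\gamma$ for the standard Gaussian measure in any dimension, $|\cdot|$ for the Euclidean norm, and $g$ for a standard normal variable. We assume exact real arithmetic and exact Gaussian variates. The boundary of a convex set is null and our queries have densities, so we take convex sets to be closed. We use Pr\'ekopa's theorem \cite{Pre73} that marginals of logconcave functions are logconcave, and two inequalities of Brascamp and Lieb.

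\begin{theorem}[\cite{BL76}]\label{thm:BL}
Let $X$ have the law $\mathcal N(b,s^2I)$ conditioned on a convex set of positive measure. Then $\Var f(X)\le s^2\Lip(f)^2$ for every Lipschitz $f$. Moreover, $\E|\langle\theta,X-\E X\rangle|^\alpha\le s^\alpha\E|g|^\alpha$ for every unit vector $\theta$ and every $\alpha\ge1$.
\end{theorem}

The \emph{relative surface area} of a convex set $C\subseteq\R^d$ is
\[
S(C)=\limsup_{s\downarrow0}\frac{\gamma(C+sB_d)-\gamma(C)}{s\,\gamma(C)} .
\]

\section{Algorithm}\label{sec:alg}

Fix an admissible $L$, and note that $L\ge\ln4>1$. Let $K_t=x_0+t(K-x_0)$ and $\kappa(x)=\inf\{t>0:x\in K_t\}$. The function $\kappa$ is convex and $(1/r)$-Lipschitz. All walks take place in the convex cone
\[
\cK=\{(x,v)\in\R^n\times\R:\ \kappa(x)\le1+v\}.
\]
Outside the null set $\{v=-1\}$, membership in $\cK$ takes at most one query to $K$.

Let $f_\tau$ be the density of $\gamma\otimes\mathcal N(\tau,\tau^2)$. Put $Z(\tau)=\int_{\cK}f_\tau$, and let $\pi_\tau$ be $f_\tau$ conditioned on $\cK$. In the \emph{standard coordinates} $(x,u)$, where $v=\tau(1+u)$, the density $f_\tau$ becomes standard Gaussian and $\cK$ becomes
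\[
C_\tau=\{(x,u):\ \kappa(x)\le1+\tau(1+u)\}.
\]
Since $C_\tau\supseteq K\times[0,\infty)$, we have $Z(\tau)=\gamma(C_\tau)\ge\gamma(K)/2$.

\paragraph{Parameters.}
Let $c_1=10^{-5}$ and $c_2=1/1500$. The absolute constants $c_3\le1/4$ (small) and $c_4$ (large) are chosen in Section \ref{sec:accuracy}. Define
\[
a(\tau)=\sqrt L\,\min\{1,\tau\sqrt N\},\qquad \tau_0=\frac{2\sqrt N}{r},\qquad \tau_{i+1}=\frac{\tau_i}{1+c_1/a(\tau_i)},
\]
and stop at the first index $m$ with $\tau_m\le1/\sqrt{NL}$. For $i<m$ we have $a(\tau_i)\ge1$, so $\tau_m\ge1/(2\sqrt{NL})$. For $0\le i\le m$ set
\[
h_i=\max\{1,\tau_i\sqrt N\},\qquad \sigma_i=c_2r\sqrt{\frac{h_i}{NL}},\qquad \delta_i=\frac{c_3}{\sqrt{Lh_i}} .
\]
One further phase keeps $\tau$ and shortens the step:
\[
\tau_{m+1}=\tau_m,\qquad \sigma_{m+1}=\frac{c_2r}{L\sqrt N},\qquad \delta_{m+1}=c_3 .
\]
The $\sigma_i$ are nonincreasing, and $\sigma_0\le1/2$ because $h_0=2N/r$. For $0\le i\le m+1$ let
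\[
t_i=\lceil3/\sigma_i^2\rceil,\qquad k_i=\lceil1/(\delta_i\eps^2)\rceil .
\]

Abbreviate $f_i=f_{\tau_i}$ and $\pi_i=\pi_{\tau_i}$. \emph{Walk $i$} is the Gaussian speedy walk in $C_{\tau_i}$ with step $\sigma_i$, transported to $\cK$. We write $\ell_i,\lambda_i,\mu_i$ for the corresponding quantities. The symbol $\chi_i(z)$ denotes the indicator that a fresh trial of walk $i$ at $z$ hits.

\paragraph{The telescoping product.}
Put $\Gamma_i=\int_{\cK}\ell_if_i=\lambda_iZ(\tau_i)$, so that $\mu_i$ has density $\ell_if_i/\Gamma_i$ on $\cK$. For $0\le i\le m$ let
\[
A_i^+=\E_{\mu_i}\Big[\sqrt{f_{i+1}/f_i}\ \chi_{i+1}\Big],\qquad
A_i^-=\E_{\mu_{i+1}}\Big[\sqrt{f_i/f_{i+1}}\ \chi_i\Big].
\]
Both $\Gamma_iA_i^+$ and $\Gamma_{i+1}A_i^-$ equal $\int_{\cK}\sqrt{f_if_{i+1}}\,\ell_i\ell_{i+1}$. Let $U=\{(x,v):x\in K,\ v\ge\tau_m\}$ and $F=\mu_{m+1}(U)$. Then
\begin{equation}\label{eq:product}
2F\,\Gamma_0\prod_{i=0}^m\frac{A_i^+}{A_i^-}=2F\,\Gamma_{m+1}.
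\end{equation}
Lemma \ref{lem:last} will show that the right side is close to $\gamma(K)$. The algorithm in Figure \ref{fig:alg} estimates each factor on the left.

\begin{figure}[ht]
\fbox{\parbox{0.97\textwidth}{
{\bf Advance}$(z,i)$. Let $j=\lceil\log_2(1/\delta_i)\rceil$. Repeat the following $j$ times, and fail if nothing is returned.
\begin{itemize}
\item Evaluate $\chi_i(z)$, discarding the proposal.
\item If it is $1$, run walk $i$ from $z$ for $jt_i$ steps and return the endpoint.
\item Otherwise, replace $z$ by the endpoint of $t_{i-1}$ steps of walk $i-1$ from $z$.
\end{itemize}

{\bf Average}$(z,i,\psi)$. Run walk $i$ from $z$ for $k_it_i$ steps. Evaluate $\psi$ after every $t_i$ steps and return the mean of the $k_i$ values.

\medskip
{\bf Volume}.
\begin{enumerate}
\item Call a draw $z\sim f_0$ successful if $z\in\cK$ and $\chi_0(z)=1$. Estimate $\Gamma_0$ by the success frequency in $k_{m+1}$ draws. Then draw until a further success, and call that point $z_0$.
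\item For $i=1,\dots,m+1$, let $z_i=\text{\bf Advance}(z_{i-1},i)$.
\item Each of $A_i^+$, $A_i^-$ and $F$ has the form $\E_{\mu_l}\psi$. Estimate it by its own call to $\text{\bf Average}(z_l,l,\psi)$.
\item Return the left side of (\ref{eq:product}) with the estimates substituted.
\end{enumerate}
Return $0$ if {\bf Advance} fails, a denominator vanishes, or a budget of $c_4NL^2/(r\eps)^2$ membership tests is exhausted.
}}
\caption{The volume algorithm}\label{fig:alg}
\end{figure}

\section{Dilation and surface area}

For a convex set $C\subseteq\R^d$ with an interior point $c$, define
\[
D(C,c)=\frac{d}{dt}\ln\gamma\big(c+t(C-c)\big)\Big|_{t=1}\ \ge0 .
\]
For symmetric $C$ and $c=0$ this is, up to normalization, the total convex influence of De, Nadimpalli and Servedio \cite{DNS22}.

\begin{lemma}\label{lem:dilation}
Let $X$ have the law $\gamma$ conditioned on $C$, and let $D=D(C,c)$.
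\begin{enumerate}
\item[(a)] $D=d-\E\langle X,X-c\rangle\le d+|c|^2/4$.
\item[(b)] $\gamma(c+t(C-c))\le\gamma(C)\,e^{D(t-1)}$ for all $t>0$.
\item[(c)] If $\gamma(C)\ge e^{-\Lambda}$, then $|\E X|\le\sqrt{2\Lambda}$ and $D\le3\sqrt{(d+|c|^2)\Lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The measure of the dilate is $(2\pi)^{-d/2}\,t^d\int_Ce^{-|c+t(x-c)|^2/2}\,dx$. Differentiating at $t=1$ and using $\langle x,x-c\rangle\ge-|c|^2/4$ gives (a).

The set $\{(x,t):t>0,\ x\in c+t(C-c)\}$ is convex. By Pr\'ekopa's theorem the measure of the dilate is logconcave in $t$, and (b) is the tangent bound at $t=1$.

For (c), Jensen's inequality gives $\E\varphi(X)\le\Lambda+\ln\int e^\varphi\,d\gamma$. With $\varphi(x)=s\langle\theta,x\rangle$ and $|\theta|=1$, we get $s\langle\theta,\E X\rangle\le\Lambda+s^2/2$ for all $s>0$. Hence $|\E X|\le\sqrt{2\Lambda}$. With $\varphi(x)=s(d-|x|^2)$, the integral is $e^{sd}(1+2s)^{-d/2}\le e^{s^2d}$. Hence $d-\E|X|^2\le2\sqrt{d\Lambda}$. By (a), $D\le2\sqrt{d\Lambda}+|c|\sqrt{2\Lambda}$, and Cauchy--Schwarz finishes the proof.
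\end{proof}

Write $D_K=D(K,x_0)$. We have $D_K\le N$ by (a). Using this if $L\ge N$, and (c) otherwise, we obtain the first inequality below. The second follows by averaging (b) over $t=1+\tau(1+g)$; values $t\le0$ contribute nothing to $Z(\tau)$.
\begin{equation}\label{eq:DK}
D_K\le3\sqrt{NL},\qquad Z(\tau)\le\gamma(K)\exp\big(\tau D_K+\tau^2D_K^2/2\big).
\end{equation}

Because $C_\tau$ is a cone, dilating it is the same as translating it. As a result, a single number controls both its surface area and the speed of the annealing.

\begin{lemma}\label{lem:cone}
Let $\bar u$ be the mean of $u$ under $\pi_\tau$. Then
\[
0\le\bar u\le6a(\tau)\qquad\text{and}\qquad S(C_\tau)\le\Big(1+\frac1{r\tau}\Big)\bar u .
\]
\end{lemma}

\begin{proof}
Let $e_{n+1}$ be the unit vector in the direction $u$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:shift}
\frac{d}{ds}\ln\gamma(C_\tau-se_{n+1})\Big|_{s=0}=\bar u .
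\end{equation}
The dilate of $C_\tau$ by $t$ about $(x_0,0)$ is
\[
\{\kappa(x)\le t(1+\tau)+\tau u\}=C_\tau-(t-1)\frac{1+\tau}{\tau}\,e_{n+1}.
\]
So $D=D(C_\tau,(x_0,0))$ equals $\bar u(1+\tau)/\tau$. In particular, $0\le\bar u\le\tau D$.

Suppose first that $\gamma(K)\ge e^{-L}$. Then $\gamma(C_\tau)\ge e^{-2L}$. Since $N+1\le2N$, Lemma \ref{lem:dilation}(c) gives $\bar u\le2\sqrt L$ and $D\le6\sqrt{NL}$. Otherwise $L\ge N$, and Lemma \ref{lem:dilation}(a) gives
\[
0\le D=n+1-\E\langle x,x-x_0\rangle-\E u^2\le2N-\E u^2 .
\]
Thus $\bar u\le\sqrt{2L}$ and $D\le2\sqrt{NL}$. In both cases $\bar u\le6\min\{\sqrt L,\tau\sqrt{NL}\}=6a(\tau)$.

Finally, a point within distance $s$ of $C_\tau$ satisfies $\kappa(x)\le1+\tau(1+u)+s/r+s\tau$. Hence $C_\tau+sB_{n+1}\subseteq C_\tau-s(1+1/(r\tau))e_{n+1}$, and (\ref{eq:shift}) bounds $S(C_\tau)$.
\end{proof}

\section{Sampling}

We bound the spectral gap and the number of missed trials. We then show how each phase provides a start for the next, and add up the costs.

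\subsection{Spectral gap}

The passage from Lipschitz contraction to a spectral gap is standard \cite{Oll09}. Related contraction bounds for Gibbs samplers of strongly logconcave densities are in \cite{LST21,ALZ24}.

\begin{lemma}\label{lem:gap}
The transition operator $P$ of the Gaussian speedy walk in a convex set $C$ is self-adjoint on $L^2(\mu)$. If $\int f\,d\mu=0$, then $\|Pf\|_{L^2(\mu)}\le\rho\|f\|_{L^2(\mu)}$.
\end{lemma}

\begin{proof}
Let $X,G$ be independent standard Gaussians and $Y=\rho X+\sigma G$. The pair $(X,Y)$ is exchangeable, and it remains so after conditioning on $X,Y\in C$. After this conditioning, $X$ has law $\mu$ and $Y$ is one step of the walk from $X$. This proves reversibility.

For any $z\in\R^d$, let $Y_z$ have the law $\mathcal N(\rho z,\sigma^2I)$ conditioned on $C$, so that $Pf(z)=\E f(Y_z)$. For Lipschitz $f$ and a unit vector $\theta$, differentiation gives
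\[
\langle\theta,\nabla Pf(z)\rangle=\frac{\rho}{\sigma^2}\,\mathrm{Cov}\big(f(Y_z),\langle\theta,Y_z\rangle\big)\le\rho\,\Lip(f).
\]
The inequality is Cauchy--Schwarz and Theorem \ref{thm:BL}. So if $f$ is Lipschitz with mean zero, then for every $k$,
\[
\|P^kf\|_{L^2(\mu)}^2\le\rho^{2k}\,\Lip(f)^2\int|z|^2\,d\mu(z).
\]
The left side is the $2k$-th moment of the spectral measure of $f$. That measure is therefore supported on $[-\rho,\rho]$, and $\|Pf\|\le\rho\|f\|$. Lipschitz functions are dense in $L^2(\mu)$, which completes the proof.
\end{proof}

Let $Q_i$ be the operator of $t_i$ steps of walk $i$. As $(1-\sigma_i^2)^{t_i/2}\le e^{-3/2}$,
\begin{equation}\label{eq:Q}
\|Q_if\|_{L^2(\mu_i)}\le\tfrac14\|f\|_{L^2(\mu_i)}\qquad\text{whenever }\int f\,d\mu_i=0 .
\end{equation}

\subsection{Missed trials}

The first part of the next lemma is Ledoux's bound on noise sensitivity by surface area \cite{Led94}. We include its short proof.

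\begin{lemma}\label{lem:miss}
We have $\lambda\ge1-\sigma S(C)$. If the walk starts from a measure $\nu\le M\mu$, each step uses at most $M/\lambda$ queries in expectation.
\end{lemma}

\begin{proof}
Let $X_\alpha=X\cos\alpha+G\sin\alpha$ for independent standard Gaussians $X,G$. For each $\alpha$, the vectors $X_\alpha$ and $dX_\alpha/d\alpha$ are independent standard Gaussians. Let $Y=X_{\arcsin\sigma}$. Integrating over $\alpha$ shows that for Lipschitz $f$,
\[
\E|f(Y)-f(X)|\le\arcsin(\sigma)\,\E|\nabla f(X)|\le2\sigma\,\E|\nabla f(X)| .
\]
Take $f=(1-\mathrm{dist}(\cdot,C)/s)_+$ and let $s\downarrow0$. The left side tends to $2\Pr(X\in C,Y\notin C)=2(1-\lambda)\gamma(C)$. The upper limit of the right side is at most $2\sigma S(C)\gamma(C)$.

The inequality $\nu\le M\mu$ is preserved by the walk. A step from $z$ takes $1/\ell(z)$ trials in expectation, and $\int\ell^{-1}\,d\mu=1/\lambda$.
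\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixing}]
Since $K+sB_n\subseteq(1+s)K$, Lemma \ref{lem:dilation} gives $S(K)\le D(K,0)\le3\sqrt{nL}$. Thus $\lambda\ge0.99$. The gap is at least $1-\rho\ge\sigma^2/2$ by Lemma \ref{lem:gap}.
\end{proof}

\begin{corollary}\label{cor:lambda}
$\lambda_i\ge0.99$ for $0\le i\le m+1$.
\end{corollary}

\begin{proof}
Let $i\le m$. Since $a(\tau_i)=\tau_i\sqrt{NL}/h_i$, Lemma \ref{lem:cone} gives
\[
\sigma_iS(C_{\tau_i})\le6c_2\,\frac{1+r\tau_i}{\sqrt{h_i}} .
\]
Multiplying $r\tau_i\le2\sqrt N$ by $r\tau_i\le h_i/\sqrt N$ gives $(r\tau_i)^2\le2h_i$. So the right side is at most $15c_2=0.01$. Phase $m+1$ has the same set as phase $m$ and a smaller step.
\end{proof}

\subsection{Warm start}

\begin{lemma}\label{lem:overlap}
Let $0\le i\le m$ and $w=d\pi_{i+1}/d\pi_i$. Then $\E_{\pi_i}w^s\le1.01$ for $|s|\le4$. In particular, $d_{tv}(\pi_i,\pi_{i+1})\le0.05$.
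\end{lemma}

\begin{proof}
If $i=m$, then $w=1$. Otherwise put $a=a(\tau_i)\ge1$ and $\beta=c_1/a$, and let $y=v/\tau_i=1+u$. Then
\[
\ln\frac{f_{i+1}}{f_i}=\ln(1+\beta)-\Big(\beta+\frac{\beta^2}2\Big)y^2+\beta y .
\]
Write $y=\bar y+\xi$, where $\bar y=\E_{\pi_i}y$. By Lemma \ref{lem:cone}, $1\le\bar y\le7a$. Up to an additive constant, the last display equals
\[
\varphi=-\Big(\beta+\frac{\beta^2}2\Big)(2\bar y\xi+\xi^2)+\beta\xi,
\qquad\text{and}\qquad
|\varphi|\le22c_1|\xi|+\tfrac32c_1\xi^2\le13c_1(1+\xi^2).
\]
Summing the moment bounds of Theorem \ref{thm:BL} gives $\E e^{\xi^2/4}\le\E e^{g^2/4}=\sqrt2$, so $\E e^{(1+\xi^2)/4}\le2$. By Jensen's inequality, $\E e^{s\varphi}\le2^{208c_1}$ for $|s|\le4$. Also $\E e^\varphi\ge1/\E e^{-\varphi}\ge2^{-208c_1}$. Since $w=e^\varphi/\E e^\varphi$, we get $\E w^s\le2^{1040c_1}\le1.01$. The last claim follows from $d_{tv}\le\frac12(\E w^2-1)^{1/2}$.
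\end{proof}

This lemma does not make $\mu_{i-1}$ warm for $\mu_i$, because their ratio contains the factor $1/\ell_i$. Waiting for a hit in {\bf Advance} cancels that factor.

\begin{lemma}\label{lem:advance}
Run $\text{\bf Advance}(z,i)$ with $z\sim\mu_{i-1}$. On an extension of the probability space there are an event $\mathcal G$ and a point $\bar z\sim\mu_i$ with the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-5\delta_i$, the event $\mathcal G$ occurs and the output is $\bar z$.
\item[(b)] The number $T$ of queries satisfies $\E[T\,1_{\mathcal G}]=O(t_i/\delta_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\delta=\delta_i\le1/4$ and $j=\lceil\log_2(1/\delta)\rceil$, so that $j\delta\le1$. Imagine that all $j$ test points are generated in advance. They form a stationary chain with operator $Q_{i-1}$.

We first bound the failure probability by the usual argument for walks on expanders \cite{AKS87}. Let $q=1-\ell_i$. By Corollary \ref{cor:lambda} and Lemma \ref{lem:overlap},
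\[
\int q\,d\mu_{i-1}\le\frac1{0.99}\int q\,d\pi_{i-1}\le\frac{0.01+0.05}{0.99}<\frac14 .
\]
By (\ref{eq:Q}), $Q_{i-1}$ is the projection onto constants plus an operator of norm at most $1/4$. Hence $R=\sqrt q\,Q_{i-1}\sqrt q$ has norm at most $1/2$ on $L^2(\mu_{i-1})$. All $j$ tests miss with probability $\langle\sqrt q,R^{j-1}\sqrt q\rangle\le2^{-j}\le\delta$.

Let $z^*$ be the first test point at which there is a hit, and let $w=d\pi_i/d\pi_{i-1}$. By a union bound, the subprobability law of $z^*$ is at most
\[
j\,\ell_i\,\mu_{i-1}\ \le\ 2j\,\ell_i\,\pi_{i-1}\ \le\ 2j\,w^{-1}\mu_i .
\]
The middle bound and Lemma \ref{lem:overlap} with $s=-4$ give $\Pr(w(z^*)<\sqrt\delta)\le2.02\,j\delta^2\le3\delta$. Let $\mathcal G$ be the event that $z^*$ exists and $w(z^*)\ge\sqrt\delta$. Then $\Pr(\mathcal G)\ge1-4\delta$. The law $\nu$ of $z^*$ restricted to $\mathcal G$ satisfies $\nu\le M\mu_i$, where $M=2j/\sqrt\delta\le2\delta^{-3/2}$.

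We have $\|d\nu/d\mu_i\|_{L^2(\mu_i)}\le\sqrt M$. By (\ref{eq:Q}) and reversibility, after $jt_i$ steps this density is within
\[
4^{-j}\sqrt M\le\sqrt2\,\delta^{5/4}\le\delta
\]
of the constant $\Pr(\mathcal G)$ in $L^2(\mu_i)$, and hence in $L^1(\mu_i)$. So the law of the output restricted to $\mathcal G$ shares mass at least $1-5\delta$ with $\mu_i$. A maximal coupling gives (a).

By Lemma \ref{lem:miss}, the test points and tests cost $O(jt_{i-1})$ in expectation. On $\mathcal G$, the final run contributes $O(Mjt_i)$. Since $t_{i-1}\le t_i$ and $j^2/\sqrt\delta=O(1/\delta)$, (b) follows.
\end{proof}

\subsection{Complexity of the schedule}

\begin{lemma}\label{lem:sum}
Let $\Delta=\sum_{i=0}^{m+1}\delta_i$. Then $\Delta=O(c_3)$ and $\sum_{i=0}^{m+1}t_i/\delta_i=O\big(NL^2/(c_3r^2)\big)$. The implied constants do not depend on $c_3$.
\end{lemma}

\begin{proof}
For an integer $l$, consider the indices $i<m$ with $2^{l-1}<\tau_i\sqrt N\le2^l$. They satisfy $1\le a(\tau_i)\le\sqrt L\min\{1,2^l\}$. By the recursion for $\tau_i$, there are $O(\sqrt L\min\{1,2^l\})$ of them. Therefore
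\[
\sum_{i=0}^mh_i^{-1/2}\le1+O(\sqrt L)\Big(\sum_{l\le0}2^l+\sum_{l\ge1}2^{-(l-1)/2}\Big)=O(\sqrt L).
\]
For $i\le m$ we have $\delta_i=c_3L^{-1/2}h_i^{-1/2}$ and $t_i/\delta_i=O\big(NL^{3/2}h_i^{-1/2}/(c_3r^2)\big)$. The last phase contributes $c_3$ to the first sum and $O(NL^2/(c_3r^2))$ to the second.
\end{proof}

\section{Analysis of the volume algorithm}

It remains to check that (\ref{eq:product}) is close to $\gamma(K)$, that each factor has bounded relative variance, and that the errors do not accumulate.

\subsection{The first and last distributions}

\begin{lemma}\label{lem:first}
We have $Z(\tau_0)\ge3/8$ and $\Gamma_0\ge1/3$, and the point $z_0$ has law $\mu_0$.
\end{lemma}

\begin{proof}
For $x\sim\gamma$ we have $\E|x-x_0|^2=N$. With probability at least $3/4$, then, $|x-x_0|\le2\sqrt N$ and so $\kappa(x)\le\tau_0$. If also $u\ge0$, then $(x,u)\in C_{\tau_0}$. Thus $Z(\tau_0)\ge3/8$ and $\Gamma_0\ge0.99\cdot3/8$. A draw in Step 1 succeeds with probability $\Gamma_0$, and given success it has density $\ell_0f_0/\Gamma_0$ on $\cK$.
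\end{proof}

\begin{lemma}\label{lem:last}
We have $(1-\eps/50)\,\gamma(K)\le2F\,\Gamma_{m+1}\le\gamma(K)$ and $F\ge e^{-9}$.
\end{lemma}

\begin{proof}
Let $\tau=\tau_m$ and $\sigma=\sigma_{m+1}$, and use standard coordinates. Let $(X,u)$ be standard Gaussian and let $(Y,u')$ be the proposal of a trial at $(X,u)$. Then
\[
F\,\Gamma_{m+1}=\Pr\big(X\in K,\ u\ge0,\ (Y,u')\in C_\tau\big),
\]
whereas $\Pr(X\in K,\ u\ge0)=\gamma(K)/2$. If $(Y,u')\notin C_\tau$, then $u'<-1/2$ or $\kappa(Y)>1+\tau/2$. We bound the two cases separately.

The pair $(u,u')$ is independent of $X$, and $\sigma\le c_2/L$. Hence
\[
\Pr(X\in K,\ u\ge0,\ u'<-1/2)\le\gamma(K)\,e^{-1/(8\sigma^2)}\le\gamma(K)\,e^{-L}/100 .
\]

For the second case, condition on $Y=y$ with $\kappa(y)=t>1$. Then $X=\rho y+\sigma G$ with $G$ standard Gaussian. A supporting hyperplane gives a vector $\theta$ with $\langle\theta,y-x_0\rangle=t$ and $\langle\theta,x-x_0\rangle\le1$ on $K$. The inner ball forces $|\theta|\le1/r$. Put $g=\langle\theta,G\rangle/|\theta|$. Since $1-\rho\le\sigma^2$ and $\sigma|x_0|\le1$,
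\[
\langle\theta,X-x_0\rangle=\rho t-(1-\rho)\langle\theta,x_0\rangle+\sigma|\theta|g\ \ge\ \rho t-\frac\sigma r(1+|g|).
\]
As $1/\rho\le1+\sigma^2$, the event $X\in K$ implies $t\le1+\zeta$, where $\zeta=3\sigma(1+|g|)/r$. The law of $\zeta$ does not depend on $y$. Integrating over $y$ and using Lemma \ref{lem:dilation}(b),
\[
\Pr\big(X\in K,\ \kappa(Y)>1+\tau/2\big)\le\E\big[\gamma(K_{1+\zeta})\,1_{\zeta>\tau/2}\big]\le\gamma(K)\,\E\big[e^{D_K\zeta}\,1_{\zeta>\tau/2}\big].
\]
Here $\zeta=3c_2(1+|g|)/(L\sqrt N)$. By (\ref{eq:DK}), $D_K\zeta\le1+|g|$. Since $\tau\ge1/(2\sqrt{NL})$, the event $\zeta>\tau/2$ implies $1+|g|>125\sqrt L$. The last expectation is therefore at most
\[
\E\big[e^{1+|g|}\,1_{|g|>100\sqrt L}\big]\le e^{-L}/100 .
\]
As $e^{-L}\le\eps/2$, the two cases together have probability at most $\eps\gamma(K)/100$. This proves the first claim.

For the second, $\tau D_K\le3$, so (\ref{eq:DK}) gives $\Gamma_{m+1}\le Z(\tau)\le e^{7.5}\gamma(K)$. Hence $F\ge0.49\,e^{-7.5}\ge e^{-9}$.
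\end{proof}

\subsection{Variance of the estimates}

\begin{lemma}\label{lem:moment}
Each observable $\psi$ in Step 3 satisfies $\E\psi^2\le b\,(\E\psi)^2$ under the stationary distribution of its walk, where $b=e^9$.
\end{lemma}

\begin{proof}
For $\psi=1_U$ this is Lemma \ref{lem:last}. For $A_i^+$, multiply $\psi$ by a constant so that $\psi=\sqrt{\pi_{i+1}/\pi_i}\,\chi_{i+1}$, identifying measures with their densities. Since $\mu_i\le\pi_i/0.99$, we get $\E\psi^2\le1/0.99$. Also, by Corollary \ref{cor:lambda} and Lemma \ref{lem:overlap},
\[
\E\psi=\frac1{\lambda_i}\int\sqrt{\pi_i\pi_{i+1}}\,\ell_i\ell_{i+1}
\ \ge\ \int\min\{\pi_i,\pi_{i+1}\}-(1-\lambda_i)-(1-\lambda_{i+1})\ \ge\ 0.93 .
\]
The argument for $A_i^-$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:average}
Consider a call $\text{\bf Average}(z,i,\psi)$ from Step 3 with $z\sim\mu_i$. Write its output as $(1+\eta)\E_{\mu_i}\psi$. Then
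\[
\E\eta^2\le\frac{2b}{k_i}\qquad\text{and}\qquad\big\|\E[\eta\mid z]\big\|_2\le\frac{\sqrt b}{k_i}.
\]
\end{lemma}

\begin{proof}
Scale $\psi$ to have mean $1$. Let $\bar\psi(y)$ be the expected value of $\psi-1$ when it is evaluated at $y$. Then $\bar\psi$ has mean zero and norm at most $\sqrt b$ in $L^2(\mu_i)$.

Each recorded value has variance at most $b$. Two values recorded $l\ge1$ places apart have covariance $\langle\bar\psi,Q_i^l\bar\psi\rangle\le4^{-l}b$, by (\ref{eq:Q}). Summing gives the first bound. The second follows from (\ref{eq:Q}) and $\E[\eta\mid z]=k_i^{-1}\sum_{l=1}^{k_i}Q_i^l\bar\psi(z)$.
\end{proof}

\subsection{Accuracy and cost}\label{sec:accuracy}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We compare the algorithm with an ideal process that has no budget. Put $\bar z_0=z_0$. Given $\bar z_{i-1}\sim\mu_{i-1}$, run $\text{\bf Advance}(\bar z_{i-1},i)$ and let $\mathcal G_i$ and $\bar z_i\sim\mu_i$ be as in Lemma \ref{lem:advance}. Start the calls of Step 3 from the points $\bar z_i$, using fresh randomness. With probability at least $1-5\Delta$, every $\mathcal G_i$ occurs and every $\bar z_i$ is the output of its call to {\bf Advance}. On this event the ideal process coincides with the algorithm run without a budget.

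\emph{Accuracy.} Let $\eta_1,\eta_2,\dots$ be the relative errors of all the estimates in the ideal process, and let $n_1,n_2,\dots$ be their sample sizes. The estimate of $\Gamma_0$ is unbiased and independent of everything else, so by Lemma \ref{lem:first} it also satisfies the bounds of Lemma \ref{lem:average}. Each phase has at most two calls to {\bf Average}. Hence $\sum_l1/n_l\le3\Delta\eps^2$.

Let $W=\sum_l\pm\eta_l$, with a minus sign for the estimates of the $A_i^-$. Given $\bar z=(\bar z_0,\dots,\bar z_{m+1})$, the errors are independent, and each depends on $\bar z$ only through its own starting point. By Lemma \ref{lem:average},
\[
\sum_l\E\eta_l^2\le6b\Delta\eps^2
\]
and
\[
\E W^2\le\sum_l\E\eta_l^2+\Big(\sum_l\big\|\E[\eta_l\mid\bar z]\big\|_2\Big)^2\le6b\Delta\eps^2+9b\Delta^2\eps^4 .
\]
By Lemma \ref{lem:sum} and Markov's inequality, we can fix the absolute constant $c_3$ so that $5\Delta\le0.05$ and, with probability at least $0.95$,
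\[
|W|\le\eps/8\qquad\text{and}\qquad\sum_l\eta_l^2\le\eps^2/8 .
\]
In that case every $|\eta_l|\le1/2$, so no denominator vanishes and $|\ln(1+\eta_l)-\eta_l|\le\eta_l^2$. The output is then within a factor $e^{\pm\eps/4}$ of (\ref{eq:product}). By Lemma \ref{lem:last}, it lies between $(1-\eps)\gamma(K)$ and $(1+\eps)\gamma(K)$.

\emph{Cost.} Count the queries of the ideal process, including those of the $i$-th call to {\bf Advance} only when $\mathcal G_i$ occurs. In expectation, Step 1 uses $O(1/\eps^2)$ by Lemma \ref{lem:first}, Step 2 uses $O(\sum_it_i/\delta_i)$ by Lemma \ref{lem:advance}, and Step 3 uses $O(\sum_ik_it_i)$ by Lemma \ref{lem:miss}. By Lemma \ref{lem:sum}, the total is $O(NL^2/(r\eps)^2)$. For a large absolute $c_4$, the count reaches the budget with probability at most $0.05$.

The algorithm thus succeeds with probability at least $0.85$, and it never exceeds its budget. Each membership test comes with $O(n)$ arithmetic operations. The median of $O(\log(1/p))$ independent runs fails with probability at most $p$.
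\end{proof}

\subsection{Finding an admissible parameter}

\begin{proof}[Proof of Theorem \ref{thm:unknown}]
Each $C_\tau\subseteq\R^{n+1}$ contains $(x_0,0)+rB_{n+1}$, so Theorem \ref{thm:main} applies to it with $N+1$ in place of $N$. We estimate $Z(\tau)$ to relative error $1/2$ for $\tau=\tau_0,\frac45\tau_0,(\frac45)^2\tau_0,\dots$, ending with the first $\tau\le1/N$. There are $O(J)$ calls, and we give them total failure probability $p/2$. Suppose they all succeed.

The parameter $2$ is admissible for the first call, since $Z(\tau_0)\ge3/8$. For later calls, Cauchy--Schwarz gives
\[
Z(\tau)^2\le c_5\,Z(4\tau/5),\qquad\text{where } c_5=\int_{\R^{n+1}}\frac{f_\tau^2}{f_{4\tau/5}}\ge1 .
\]
The constant $c_5$ does not depend on $\tau$ or $n$, and it is finite because $(5/4)^2<2$. So if $V$ is the estimate of $Z(\tau)$, then
\[
2+\min\{N+1,\ \ln(4c_5/V^2)\}
\]
is admissible for the next call. This parameter is $O(L)$, since $V\ge Z(\tau)/2\ge\gamma(K)/4$. The calls therefore use $O(NL^2r^{-2}J\log(J/p))$ queries in all.

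At the last value of $\tau$ we have $\tau D_K\le1$. The second inequality in (\ref{eq:DK}) gives $Z(\tau)\le e^{3/2}\gamma(K)$, so the last estimate satisfies $\gamma(K)/4\le V\le7\gamma(K)$. Hence $\ln(2/\eps)+\min\{N,\ln(7/V)\}$ is admissible for $K$ and is $O(L)$. One more application of Theorem \ref{thm:main}, with failure probability $p/2$, completes the proof.
\end{proof}

\section{Concluding remarks}

\begin{enumerate}
\item Theorem \ref{thm:main} covers any nondegenerate Gaussian $\mathcal N(y,\Sigma)$ by a change of variables. If $K\supseteq y_0+B_n$ and $\Sigma\preceq\Lambda^2I$ with $\Lambda\ge1$, take $r=1/\Lambda$ and $x_0=\Sigma^{-1/2}(y_0-y)$. This gives the factor $\Lambda^2$ anticipated in \cite{CV14}. Algorithms that round the input \cite{KV25,LPST26} depend only logarithmically on $\Lambda$, and they are preferable when $\Lambda$ is large.

\item The surface area bound cannot be improved by a power of $n$. The set $\{|x_1|+|(x_2,\dots,x_n)|/\sqrt n\le1\}$ contains $\frac12B_n$ and has measure $\Theta(n^{-1/2})$. Thickening it by $s$ along $x_1$ adds measure $\Omega(s)$, so its relative surface area is $\Omega(\sqrt n)$. This limits our analysis and is not a lower bound for other algorithms.

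\item When $\gamma(K)\le e^{-\Omega(n)}$, our improvement is the removal of the logarithms, and the exponent remains three. We do not prove that $nL^2/\eps^2$ is optimal in any range of $L$.
\end{enumerate}

\end{document}
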